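# Minimizing Average Flow-time under a Knapsack Constraint on Clients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study preemptive, non-migratory flow-time scheduling in which admission is decided for clients. A client has a profit and owns at most $d$ of the $n$ jobs. The accepted clients must bring a total profit of at least $\Pi$, and all their jobs must be completed. The case $d=1$ is the problem of Bera, Das and Kumar, who gave an $O(\log P)$-approximation on subset parallel machines, where $P$ is the ratio of the largest to the smallest job size.

For every fixed $d\ge3$, we show that the best polynomial-time ratio is $\log^{2-o(1)}n$, assuming the Exponential Time Hypothesis (ETH). The lower bound is $\Omega(d\log^2 n/\log\log n)$, and it holds on a single machine with unit profits. The upper bound is $O(d\log^2 n)$, and it holds on unrelated machines with arbitrary profits. Assuming only $\mathrm P\ne\mathrm{NP}$, we rule out ratio $O(\log n)$ for $d\ge3$ and prove an $\Omega(\log^{3/2}n)$ bound for $d\ge9$. For $d=1$ we prove that ratio $\Omega(\log P)$ is NP-hard on subset parallel machines, so the guarantee of Bera, Das and Kumar is optimal up to a constant factor.

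**Keywords:** Approximation algorithms, Hardness of approximation, Average flow-time, Discrepancy

## 1 Introduction

In scheduling under a knapsack constraint, the scheduler may turn work away as long as the work it keeps earns a prescribed profit. Gupta et al. [12] gave an $O(\log P)$-approximation for total flow-time in this model, on identical machines with unit profits. Bera, Das and Kumar [5] extended it to arbitrary profits and to the subset parallel setting, where each job can run only on some of the machines.

Both papers admit jobs one at a time. Admission is often decided for a session or a customer order, which earns its profit only if all its requests are served. We call such a group of jobs a *client*.

The analysis in [5] divides the jobs into $O(\log P)$ size classes and loses a constant in each. The loss per class is constant because the accepted volume can be made to track a fractional solution, along the whole timeline, to within a constant number of jobs. We ask whether these two losses are the right ones. Must every class be paid for? Does the loss per class stay constant when one decision admits a few jobs? We show that every class must be paid for, and that with three jobs per client each class costs almost a further factor of $\log n$.

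### 1.1 Our Results and Techniques

Our main result, Theorem 4.1, is a lower bound for **one machine and unit profits**. Fix the number $d\ge3$ of jobs per client. Under ETH, every polynomial-time algorithm has ratio
$$\Omega\!\left(\frac{d\log^2 n}{\log\log n}\right).$$
For $d\ge9$ the denominator improves to $\sqrt{\log\log n}$. If we assume only $\mathrm P\ne\mathrm{NP}$, the ratio cannot be $O(\log n)$ for $d\ge3$, and it is $\Omega(d\log^{3/2}n)$ for $d\ge9$.

Theorem 5.1 nearly matches this. It gives a deterministic $O(d\log n\cdot\min\{\log n,\log 2P\})$-approximation on **unrelated machines with arbitrary profits**. Thus, under ETH, three jobs per client make a single machine about as hard as unrelated machines.

Theorem 6.1 settles the problem of [5] itself. With one job per client, on subset parallel machines, it is NP-hard to achieve a ratio smaller than a constant times $\log P$. The previous bound was $\Omega(\log P/\log\log P)$ [10].

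Two gaps remain. Our bounds for $d\ge3$ differ by a factor of $\log\log n$ (by $\sqrt{\log\log n}$ for $d\ge9$), and we do not determine the ratio for $d=2$.

The main lower bound has three steps.

- Accepting a client can only add load. To obtain negative contributions, we lay out a line twice in time, once forwards and once backwards. Three jobs then act as a Haar wavelet, which is $-1$ on one half of an interval and $+1$ on the other. Wavelets have mean zero, so any failure to fit a given demand exactly causes an overload somewhere. Deciding whether an exact fit exists is NP-hard.

- We place a copy of the fitting instance inside each of its own cells, and repeat. The overloads of different levels add up at one location. This forces a backlog of almost $\log n$ jobs whose sizes differ by a factor of at most two.

- We repeat the construction at $\Theta(\log n)$ scales. There is only one knapsack constraint, so a solution may reject clients at one scale and recover the profit at another. A suitably weighted sum of the backlogs is unaffected by such trades.

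### 1.2 Related Work

Charikar and Khuller [7] introduced scheduling with a hard bound on rejections, and [12, 5] are the papers closest to ours. Bar-Yehuda et al. [4] studied requests that consist of several time intervals, with throughput as the objective.

Without rejections, Leonardi and Raz [15] gave an $O(\log P)$-approximation on identical machines with migration. Garg and Kumar [10] obtained this ratio on subset parallel machines. Bansal and Kulkarni [2] gave an $O(\log n\log P)$-approximation on unrelated machines, and Bansal, Rohwedder and Svensson [3] improved the integrality gap to $O(\sqrt{\log n}\log P)$. The hardness results in this line of work [10, 11] are all below $\log P$. Our algorithm adapts the iterated rounding of [2], whose pattern goes back to Bohus [6], and handles the profit as in [5]. Our lower bound shows that, for clients, both logarithms in this method are nearly necessary.

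The reductions also build on earlier ideas. Phases of shrinking jobs followed by a stream of unit jobs appear in [15, 10]. Our nesting is inspired by the three-permutations lower bound of Newman, Neiman and Nikolov [16], and Haar functions have been used in discrepancy lower bounds since Roth [18]. Charikar, Newman and Nikolov [8] proved hardness of approximating discrepancy. Bansal et al. [1] used the discrepancy of permutations to prove $\Omega(\log^{1/2-\varepsilon}n)$ hardness for broadcast scheduling.

## 2 Preliminaries

An instance of `ClientKnap`$(d)$ has $n$ jobs and a set of machines. Job $j$ has a release date $r_j\ge0$ and a size $p_{ij}\in(0,\infty]$ on machine $i$. The jobs are partitioned into sets $J_c$, one for each client $c$, with $|J_c|\le d$. Client $c$ has profit $\pi_c\ge0$, and there is a target $\Pi>0$.

A solution accepts clients of total profit at least $\Pi$. It assigns each of their jobs to one machine and processes it there, with preemption allowed. The jobs of a client need not share a machine or run in any particular order. A job of an accepted client is *alive* between its release and its completion. We minimize the total flow-time, which is the integral over time of the number of alive jobs.

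In the subset parallel setting, $p_{ij}\in\{p_j,\infty\}$. The problem `FlowKnap` of [5] is `ClientKnap`$(1)$ in this setting. We write $P$ for the ratio of the largest to the smallest finite size. Logarithms are to base 2.

ETH [13] implies that 3SAT on $v$ variables cannot be solved in time $2^{o(v)}$. We assume that formulas have no repeated clauses, so that their length is polynomial in $v$. We use two known polynomial-time reductions from 3SAT.

**Fact 2.1** (Numerical 3-dimensional matching [9]). *3SAT reduces to the following problem. We are given, in unary, an integer $\Theta$ and positive integers $\alpha_i,\beta_i,\gamma_i<\Theta$ for $1\le i\le q$, with total sum $q\Theta$. We must decide whether they can be partitioned into $q$ triples $(\alpha_i,\beta_j,\gamma_l)$, each of sum $\Theta$.*

**Fact 2.2** (Petrank [17]). *There are constants $B$ and $\eta>0$ such that 3SAT reduces to the following gap problem. We are given disjoint sets $E_1,E_2,E_3$ of $q$ elements each, and a set of triples from $E_1\times E_2\times E_3$. Each element lies in at least one and at most $B$ triples. If the formula is satisfiable, there are $q$ disjoint triples. Otherwise there are at most $(1-\eta)q$ disjoint triples.*

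## 3 Fitting a Demand with Wavelets

This section treats an auxiliary problem that involves no scheduling. Consider a line with *points* $0,\dots,N$ and *cells* $1,\dots,N$, where cell $x$ lies between points $x-1$ and $x$. Each point has a plus side and a minus side.

Let $z_1<z_2$ be points with $z_1+z_2$ even. The *wavelet* with these ends consists of three *pieces*:

- a piece of weight 1 on the minus side of $z_1$;
- a piece of weight 1 on the minus side of $z_2$;
- a piece of weight 2 on the plus side of $(z_1+z_2)/2$.

A *$k$-system* consists of a set of *items*, an integer $K\ge1$, and two *demands* $\mu_+,\mu_-$. Each item is a list of $k$ wavelets. Each demand assigns nonnegative integers to the points and has total $2kK$. The *size* of the system is $N+K$ plus the number of items.

Let $X$ be a set of items. Define $\delta_+(z)$ as the total weight that $X$ places on the plus side of $z$, less $\mu_+(z)$. Define $\delta_-(z)$ in the same way. A wavelet has weight 2 on each side, so
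$$\sum_z\delta_+(z)=\sum_z\delta_-(z)=2k(|X|-K).\tag{1}$$
The *profile* of $X$ at cell $x$ is
$$\Phi_X(x)=\sum_{z<x}\big(\delta_+(z)-\delta_-(z)\big).$$
A wavelet contributes $-1$ to the profile on the left half of its span, $+1$ on the right half, and $0$ elsewhere.

We call $X$ *perfect* if $\delta_+$ and $\delta_-$ vanish everywhere. The system has *gain $g$* if every set $X$, of any cardinality, has a cell $x$ with $\Phi_X(x)\ge g$.

**Theorem 3.1.** *Let $k\in\{1,3\}$. Given a 3SAT formula on $v$ variables and an integer $h\ge1$, we can construct a $k$-system of size $v^{O(h)}$ in time $v^{O(h)}$. If the formula is satisfiable, the system has a perfect set. Otherwise it has gain $h$ when $k=1$, and gain $\Omega(h\sqrt{\log v})$ when $k=3$.*

### 3.1 The Construction

We first treat $h=1$, and then show that gains add under nesting.

**One wavelet per item:** The only restriction on a wavelet is that its plus piece lies midway between its minus pieces. We use this to encode a condition on sums.

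**Lemma 3.2.** *Theorem 3.1 holds for $k=1$ and $h=1$.*

*Proof.* Take an instance from Fact 2.1. Put $\Lambda=2\Theta+1$, $N=6\Theta+2$ and $K=q$. Associate points with the numbers as follows:
$$\alpha_i\mapsto 2\alpha_i,\qquad \beta_j\mapsto 2\beta_j+2\Lambda,\qquad \gamma_l\mapsto\Theta-\gamma_l+\Lambda.$$
The three kinds of points lie in the disjoint ranges $[0,2\Theta]$, $[4\Theta+2,6\Theta+2]$ and $[2\Theta+1,3\Theta+1]$. Each $\alpha_i$ and each $\beta_j$ adds 1 to $\mu_-$ at its point. Each $\gamma_l$ adds 2 to $\mu_+$ at its point.

For every $(i,j,l)$ with $\alpha_i+\beta_j+\gamma_l=\Theta$, create an item whose wavelet has its ends at the points of $\alpha_i$ and $\beta_j$. Its midpoint is $\alpha_i+\beta_j+\Lambda$, which is the point of $\gamma_l$. A set of items is perfect exactly when it uses each value of each kind as often as that value occurs in the input. Hence a perfect set exists if and only if the required partition exists.

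Suppose there is no perfect set, and consider any $X$. For every wavelet, the two sides have the same total weight and the same first moment $\sum_z z\cdot\text{weight}(z)$. The same is true of the two demands, because the numbers sum to $q\Theta$. Therefore
$$\sum_x\Phi_X(x)=\sum_z(N-z)\big(\delta_+(z)-\delta_-(z)\big)=0.$$

If $\Phi_X$ vanished everywhere, then by (1) we would have $\delta_+=\delta_-$ at every point. These functions have disjoint supports, so both would vanish and $X$ would be perfect. Thus $\Phi_X$ is a nonzero integer-valued function with sum zero, and it is at least 1 somewhere. □

**Three wavelets per item:** An item can now act in three distant places and have mean zero in each. This gives a growing gain at polynomial size.

**Lemma 3.3.** *Theorem 3.1 holds for $k=3$ and $h=1$.*

*Proof.* Take an instance from Fact 2.2, and let $w=\lceil\log v\rceil$. Give each of the $3q$ elements its own interval of $2^w$ cells. By repeated halving, name the cells of element $e$ as $(e,\sigma_1,\dots,\sigma_w)$, where $\sigma_\ell=-1$ selects the left half and $\sigma_\ell=+1$ the right half.

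For a sign string $\tau$ of length less than $w$, let $W(e,\tau)$ be the wavelet that spans the cells of $e$ whose signs begin with $\tau$. For each such $\tau$ and each triple $(e_1,e_2,e_3)$, create the item
$$\big(W(e_1,\tau),\,W(e_2,\tau),\,W(e_3,\tau)\big).$$
The demands are the weights placed by one copy of every $W(e,\tau)$, and $K=q(2^w-1)$. The size is polynomial in $v$. If there are $q$ disjoint triples, choosing them for every $\tau$ gives a perfect set.

Now suppose that the formula is unsatisfiable. Consider any set of triples. Call an element *bad* if it is not covered exactly once, and let $b$ be the number of bad elements. The chosen triples that contain no bad element are disjoint, and they cover at least $3q-b-2Bb$ elements. By Fact 2.2, $b\ge3\eta q/(2B+1)$. So at least a fraction $\eta'=\eta/(2B+1)$ of the elements are bad.

Fix a set $X$ of items. Let $\xi(e,\tau)$ be the number of times that $X$ uses $W(e,\tau)$, less one. Then $|\xi|\le B$. For each $\tau$, the integer $\xi(e,\tau)$ is nonzero for at least a fraction $\eta'$ of the elements. The profile is
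$$\Phi_X(e,\sigma)=\sum_{\ell=1}^{w}\xi(e,\sigma_1\cdots\sigma_{\ell-1})\,\sigma_\ell .$$

Choose a cell uniformly at random. Write $\xi_\ell\sigma_\ell$ for the $\ell$th term and $Z_\ell$ for the sum of the first $\ell$ terms. The sign $\sigma_\ell$ is uniform and independent of $(Z_{\ell-1},\xi_\ell)$. Hence
$$\mathbb E Z_\ell=0,\qquad \eta'\ell\le\mathbb E Z_\ell^2\le B^2\ell,$$
and
$$\mathbb E Z_\ell^4=\mathbb E\big[Z_{\ell-1}^4+6Z_{\ell-1}^2\xi_\ell^2+\xi_\ell^4\big]\le\mathbb E Z_{\ell-1}^4+6B^4(\ell-1)+B^4.$$
Summing gives $\mathbb E Z_w^4\le3B^4w^2$. By Hölder's inequality,
$$\mathbb E|Z_w|\ge\frac{(\mathbb E Z_w^2)^{3/2}}{(\mathbb E Z_w^4)^{1/2}}=\Omega(\sqrt w).$$
Since $Z_w$ has mean zero, its maximum is at least $\mathbb E|Z_w|/2$. □

**Nesting:** Let $\mathcal W$ and $\mathcal W'$ be $k$-systems with $N$ and $N'$ cells. We form a system $\mathcal W\circ\mathcal W'$ with $NN'$ cells. First stretch $\mathcal W$ by moving each point $z$ to $zN'$. Then, for each $x=1,\dots,N$, add a copy of $\mathcal W'$ shifted by $(x-1)N'$. We take the disjoint union of the items of these $N+1$ systems, and add their demands and their values of $K$.

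**Lemma 3.4.** *If $\mathcal W$ and $\mathcal W'$ have perfect sets, so does $\mathcal W\circ\mathcal W'$. If they have gains $g$ and $g'$, then $\mathcal W\circ\mathcal W'$ has gain $g+g'$.*

*Proof.* For the first claim, take a perfect set in each of the $N+1$ parts.

For the second, split a set $X$ into its part $X_0$ in $\mathcal W$ and its parts $X_1,\dots,X_N$ in the copies. Consider the cell $(x-1)N'+x'$, where $1\le x'\le N'$. Each copy before the $x$th lies wholly to the left of this cell and contributes zero to the profile, by (1). Each later copy lies wholly to its right. A stretched point $zN'$ is to its left exactly when $z<x$. Therefore
$$\Phi_X\big((x-1)N'+x'\big)=\Phi_{X_0}(x)+\Phi_{X_x}(x').$$
Choose $x$ to make the first term at least $g$, and then $x'$ to make the second at least $g'$. □

Nest the system of Lemma 3.2 or Lemma 3.3 to depth $h$. The result has $N^h$ cells and consists of at most $N^h$ stretched and shifted copies of the original. With Lemma 3.4, this proves Theorem 3.1.

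## 4 Hardness on a Single Machine under Knapsack Constraint

**Theorem 4.1.** *There is an absolute constant $\kappa>0$ such that the following holds for every fixed $d\ge3$. Consider polynomial-time algorithms for* `ClientKnap`$(d)$ *on a single machine with unit profits.*

*(a) Under ETH, none has ratio $\kappa d\log^2n/\log\log n$. If $d\ge9$, none has ratio $\kappa d\log^2n/\sqrt{\log\log n}$.*

*(b) If $\mathrm P\ne\mathrm{NP}$, none has ratio $O(\log n)$. If moreover $d\ge9$, none has ratio $\kappa d\log^{3/2}n$.*

*(c) Under ETH, for every fixed $P\ge2$, none has ratio $\kappa d\log P\log n/\log\log n$ on the instances whose size ratio is at most $P$.*

**The instance:** Take a $k$-system and integers $\nu,H\ge1$. Starting at time 0, there are $H$ consecutive *phases*. Phase $\varphi$ has unit $u_\varphi=5^{H-\varphi}$. It consists of consecutive *windows*, one for each side of each point, in the order
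$$(-,0),(-,1),\dots,(-,N),\ (+,N),\dots,(+,1),(+,0).$$
Window $(\pm,z)$ has length $\nu u_\varphi\mu_\pm(z)$, which may be zero.

Each phase has one client for each item. For every piece of the item, of weight $\omega$ say, the client has $\nu$ jobs of size $\omega u_\varphi$. These jobs belong to the window of that piece and are released at its start. Thus each of these clients has $3k\nu$ jobs.

Let $n_0$ be the number of jobs created so far, and let $T$ be the end of the last phase. Put $S=n_0T$. We add a *stream* of $S$ unit jobs, released at times $T,T+1,\dots,T+S-1$. Each stream job is a client by itself. All profits are 1, and
$$\Pi=HK+S.$$
The size ratio is at most $2\cdot5^{H-1}$. The size of the instance is polynomial in $\nu$, $5^H$ and the size of the system.

**Lemma 4.2.** *If the system has a perfect set, some solution has total flow-time at most $2S$.*

*Proof.* A perfect set has $K$ items, by (1). Accept it in every phase, and accept the whole stream. The accepted jobs of each window fill that window exactly. So all jobs of the phases finish by time $T$, and each stream job runs on release. The flow-time is at most $n_0T+S=2S$. □

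**Lemma 4.3.** *If the system has gain $g>0$, every solution has total flow-time at least $\nu gHS/10$.*

*Proof.* Suppose a solution accepts the items $X_\varphi$ in phase $\varphi$ and rejects $\rho$ stream jobs. Put $\Delta_\varphi=|X_\varphi|-K$. The knapsack constraint says that
$$\sum_\varphi\Delta_\varphi\ge\rho\ge0.\tag{2}$$

Fix a time $t\in[T,T+S)$. We show that at least $\nu gH/10$ jobs are alive at $t$. Let $R_\varphi$ be the remaining work at $t$ of the alive jobs from phases $\varphi,\dots,H$ and from the stream.

Take a window of phase $\varphi$, starting at time $s$. Let $E$ be the sum of the values $\delta_\pm(z)$ for $X_\varphi$, over this window and the later windows of the phase. Consider the accepted jobs of these windows, those of all later phases, and the accepted stream jobs released by $t$. None of them is released before $s$. By (1), the accepted work of a whole phase $\psi$ equals its length plus $4k\nu u_\psi\Delta_\psi$. The accepted stream work is at least $t-T-\rho$. The machine does at most $t-s$ work during $[s,t]$, and so
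$$R_\varphi\ge\nu u_\varphi E+4k\nu\sum_{\psi>\varphi}u_\psi\Delta_\psi-\rho.$$

Choose a cell $x$ with $\Phi_{X_\varphi}(x)\ge g$. The windows $(+,x-1)$ and $(-,x)$ give, respectively,
$$E=\sum_{z<x}\delta_+(z)\qquad\text{and}\qquad E=4k\Delta_\varphi-\sum_{z<x}\delta_-(z).$$
The average of these two values is at least $g/2+2k\Delta_\varphi$. Hence
$$\frac{R_\varphi}{u_\varphi}\ge\frac{\nu g}2+2k\nu\Big(\Delta_\varphi+2\sum_{\psi>\varphi}5^{\varphi-\psi}\Delta_\psi\Big)-\frac{\rho}{u_\varphi}.\tag{3}$$

The numbers $\Delta_\psi$ can have either sign. We combine the inequalities (3) so that they all receive the same coefficient. Define $\lambda_1,\dots,\lambda_H$ in turn by
$$\lambda_\psi+2\sum_{\varphi<\psi}5^{\varphi-\psi}\lambda_\varphi=1.$$
Since $\sum_{a\ge1}5^{-a}=1/4$, induction gives $1/2\le\lambda_\psi\le1$. Multiply (3) by $\lambda_\varphi$ and sum over $\varphi$. Using $\sum_\varphi1/u_\varphi\le5/4$ and then (2), we get
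$$\sum_\varphi\lambda_\varphi\frac{R_\varphi}{u_\varphi}\ \ge\ \frac{\nu gH}4+2k\nu\sum_\psi\Delta_\psi-\frac54\rho\ \ge\ \frac{\nu gH}4.$$

An alive job of phase $\psi$ contributes at most $\sum_{\varphi\le\psi}2u_\psi/u_\varphi\le5/2$ to the left side. An alive stream job contributes at most $5/4$. So at least $\nu gH/10$ jobs are alive. Integrating over $t$ proves the lemma. □

*Proof (Theorem 4.1).* Given a formula on $v$ variables, apply Theorem 3.1 and then the construction above. We take $k=1$ for the claims about $d\ge3$ and $k=3$ for those about $d\ge9$. In both cases $\nu=\lfloor d/3k\rfloor\ge d/18$.

If the instance has fewer than $\Pi$ clients, the formula is unsatisfiable by Lemma 4.2. Otherwise, by Lemmas 4.2 and 4.3, any algorithm with ratio below
$$\Gamma=\nu gH/20$$
decides satisfiability. Here $g=h$ for $k=1$, and $g=\Omega(h\sqrt{\log v})$ for $k=3$. Once $v\ge d$, the instance has size $2^{O(h\log v+H)}$. All hidden constants are absolute. It remains to choose $h$ and $H$.

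(a) Take $h=\lceil\sqrt v\rceil$ and $H=h\lceil\log v\rceil$. Then $\log n=O(\sqrt v\log v)$, and a polynomial-time algorithm runs on this instance in time $2^{o(v)}$. For $k=1$,
$$\Gamma=\Omega(dv\log v)=\Omega(d\log^2n/\log\log n).$$
For $k=3$,
$$\Gamma=\Omega(dv\log^{3/2}v)=\Omega\big(d\log^2n/\sqrt{\log\log n}\big).$$

(b) Let $h$ be a constant and $H=h\lceil\log v\rceil$. The reduction is polynomial, and $\log n=O(h\log v)$. For $k=1$ we get $\Gamma=\Omega(h\log n)$, where $h$ is arbitrarily large. For $k=3$ and $h=1$ we get $\Gamma=\Omega(d\log^{3/2}n)$.

(c) Take $k=1$, $h=\lceil\sqrt v\rceil$, and the largest $H$ with $2\cdot5^{H-1}\le P$. Then $H=\Omega(\log P)$, and $\log n=O(\sqrt v\log v)$ for large $v$. Thus $\Gamma=\Omega(d\log P\log n/\log\log n)$. □

The solution of Lemma 4.2 schedules at least $S$ jobs, and the instance has at most $2S$ jobs. So the same bounds hold, with $\kappa$ halved, if the objective is divided by the number of scheduled jobs.

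## 5 Flow-time Minimization on Unrelated Machines

**Theorem 5.1.** *There is a deterministic polynomial-time $O(d\log n\cdot\min\{\log n,\log2P\})$-approximation algorithm for* `ClientKnap`$(d)$ *on unrelated machines, with arbitrary profits.*

**Scaling:** Let $p^\star$ be the largest size used by an optimal solution. Then $p^\star\le\mathrm{OPT}\le n^2p^\star$. We try all values $G=2^ap_{ij}$ with integer $0\le a\le2\log n+1$ and keep the best solution found. So we may assume that $\mathrm{OPT}\le G\le2\,\mathrm{OPT}$.

Rescale time so that $G=n^2$. Replace the sizes above $G$ by $\infty$, and round the other sizes and the release dates up to integers.

The rounded instance has a solution of flow-time at most $3G$. To see this, delay an optimal schedule by one unit. Then, at each completion, insert one unit of time on that machine to process the added work. Each completion time rises by at most $n+1$. Conversely, a schedule for the rounded instance serves the original one with at most $n\le G$ additional flow-time.

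We work with the rounded instance. Job $j$ has *class* $k$ on machine $i$ if $p_{ij}\in(2^{k-1},2^k]$. The number of nonempty classes is $L=O(\min\{\log n,\log2P\})$.

We also restrict each job to its $n$ fastest machines. This loses nothing, since a job placed elsewhere can be moved to one of these that is empty.

**LP Relaxation:** The variable $y_c$ is the extent to which client $c$ is accepted. The variable $x_{ijt}$ is the fraction of job $j$ processed on machine $i$ during $[t,t+1)$. It is defined for finite $p_{ij}$ and integers $t\in[r_j,r_j+3G]$, so there are $n^{O(1)}$ variables. Put $w_{ijt}=t-r_j+p_{ij}$, which is at most $4G$.

$$\min\ \sum_{i,j,t}w_{ijt}x_{ijt}\qquad(\texttt{LPClient})$$

$$\sum_{i,t}x_{ijt}=y_c\qquad\text{for all }c\text{ and }j\in J_c\tag{4}$$

$$\sum_jp_{ij}x_{ijt}\le1\qquad\text{for all }i,t\tag{5}$$

$$\sum_c\pi_cy_c\ge\Pi\tag{6}$$

$$\sum_{j\in J_c}\sum_{i,t}w_{ijt}x_{ijt}\le6Gy_c\qquad\text{for all }c\tag{7}$$

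$$x\ge0,\qquad0\le y\le1.$$

In the solution induced by a schedule, each job costs at most twice its flow-time. Hence `LPClient` is feasible and has value at most $6G$.

**Rounding Algorithm:** We use the next lemma twice, first to select clients and then to place their jobs.

**Lemma 5.2.** *Let $Y\ge2$ choices be partitioned into groups, with values $z_e\ge0$ that sum to 1 in each group. Each choice $e$ has a profit and a cost in $[0,W]$. It also has a nonnegative load vector, indexed by a linearly ordered set, whose entries sum to at most $d$. In polynomial time we can pick one choice from each group so that, compared with $z$:*

1. *the total profit does not decrease;*
2. *the total cost rises by at most $15W$;*
3. *the load of every interval of indices changes by $O(d\log Y)$.*

*Proof.* Call $e$ fractional if $0<z_e<1$, and let $f$ be the number of fractional choices. While $f\ge30$, perform the following round.

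List the nonzero load entries of the fractional choices in order of their indices, breaking ties arbitrarily. Each entry is at most $d$, and their sum is at most $df$. Cut the list greedily into blocks of sum less than $6d$, with all blocks except the last of sum at least $5d$. There are at most $f/5+1$ blocks.

Keep the other choices fixed, and write equations that preserve:

- the sum of each group that has a fractional choice;
- the sum of each block, with each entry multiplied by the $z_e$ of its choice;
- the total profit and the total cost.

There are at most $f/2$ such groups, so there are at most $0.7f+3\le0.8f$ equations. Move to a basic nonnegative solution. It has at most $0.8f$ fractional choices.

The entries in a prefix of the indices form several whole blocks and part of one more. So the load of a prefix changes by less than $6d$ in a round. There are $O(\log Y)$ rounds.

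At the end, fewer than 15 groups have fractional choices. In each, pick the fractional choice of largest profit. This does not decrease the profit, adds at most $15W$ to the cost, and changes the load of a prefix by at most $15d$. Finally, an interval is the difference of two prefixes. □

Our indices are the triples $(i,k,t)$ of machine, class and slot, in lexicographic order. Placing job $j$ at $(i,t)$ puts load $p_{ij}/2^k\le1$ on index $(i,k,t)$, where $k$ is the class of $j$ on $i$. The cost of this placement is $w_{ijt}$.

> **RoundClients:**
>
> 1. Find an optimal solution $(x,y)$ to `LPClient`.
> 2. For each client with $y_c>0$, form a group with two choices. *Accept* has value $y_c$ and profit $\pi_c$. Its load and cost are those of placing each $j\in J_c$ according to the fractions $x_{ijt}/y_c$. *Reject* has value $1-y_c$ and no profit, load or cost. Apply Lemma 5.2.
> 3. For each job $j$ of an accepted client $c$, form a group of placements $(i,t)$, with values $x_{ijt}/y_c$ and no profit. Apply Lemma 5.2, and let $(i_j,t_j)$ be the placement picked.
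> 4. Job $j$ becomes *ready* on machine $i_j$ at time $t_j$. Each machine runs a ready unfinished job of lowest class, breaking ties by $t_j$ and then by index.

**Analysis:**

*Proof (Theorem 5.1).* By (6) and Lemma 5.2, the accepted clients have profit at least $\Pi$.

In Step 2, a choice has load at most $d$ and, by (7), cost at most $6G$. In Step 3, a choice has load at most 1 and cost at most $4G$. Summing over the accepted jobs,
$$\sum_j\big(t_j-r_j+p_{i_jj}\big)\le6G+90G+60G=O(G).\tag{8}$$

Together, the two steps change the load of any interval by at most some $D=O(d\log n)$. Fix a machine $i$, a class $k$ and integers $s\le t$. We sum over the classes up to $k$ and use (5). This shows that the jobs of class at most $k$ that become ready on $i$ during $[s,t]$ have total size at most
$$(t-s+1)+2D\,2^k.\tag{9}$$

Consider a time $\tau$ at which machine $i$ has a ready unfinished job of class $k$. Let $s$ be the start of the current uninterrupted period of work on classes at most $k$. No work of these classes that became ready before $s$ is unfinished at $s$. By (9) with $t=\lfloor\tau\rfloor$, their ready unfinished work at $\tau$ is at most $1+2D\,2^k$.

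Jobs within a class run in the order in which they become ready, so at most one job of class $k$ is partly processed. The others have remaining size above $2^{k-1}$. Hence at most $4D+3$ jobs of class $k$ are ready and unfinished at $\tau$.

A machine is busy whenever it has a ready unfinished job. So the total flow-time is at most
$$\sum_j(t_j-r_j)+(4D+3)L\sum_jp_{i_jj}.$$
By (8), this is $O(DLG)=O(dL\log n)\cdot\mathrm{OPT}$. □

## 6 A Tight Lower Bound for One Job per Client

We return to the problem of [5]. The reduction follows the phase structure of Garg and Kumar [10], with the gadget of Lenstra, Shmoys and Tardos [14] in each phase. Counting backlog as in Lemma 4.3 lets the sizes fall by only a constant factor from one phase to the next.

**Theorem 6.1.** *There is a constant $\kappa'>0$ with the following property. For every sufficiently large fixed $P$, it is NP-hard to approximate* `FlowKnap` *on subset parallel machines, with size ratio at most $P$, within $\kappa'\log P$. If the size ratio is unrestricted, ratio $\kappa'\log n$ is NP-hard. Both statements hold even when all jobs must be scheduled.*

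*Proof.* Take an instance from Fact 2.2. It has $M\le Bq$ triples, and we create one machine for each. There are $H$ consecutive phases, and phase $\varphi$ has length $2u_\varphi$, where $u_\varphi=5^{H-\varphi}$. At its start we release:

- one *small* job of size $u_\varphi$ for each element of $E_2\cup E_3$;
- $b_e-1$ *large* jobs of size $2u_\varphi$ for each $e\in E_1$, where $b_e$ is the number of triples containing $e$.

A job may run only on the triples that contain its element. The work released in the phase is $2qu_\varphi+2(M-q)u_\varphi=2Mu_\varphi$.

Let $n_0$ be the number of these jobs, let $T$ be the end of the last phase, and put $S=n_0T$. Each machine receives its own stream of unit jobs at times $T,\dots,T+S-1$, which cannot run elsewhere. All profits are 1, and $\Pi$ is the number of jobs.

Suppose there are $q$ disjoint triples. In each phase, give each of their machines its two small jobs, and give every other machine one large job. Every phase finishes on time, so the flow-time is at most $n_0T+MS\le2MS$.

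Now suppose there are at most $(1-\eta)q$ disjoint triples. Fix any solution and a phase, and measure the load assigned from this phase in units of $u_\varphi$. For each $e\in E_1$, choose a triple containing $e$ that receives no large job. These $q$ machines have load at most 2. Those with load exactly 2 are disjoint triples, so at least $\eta q$ of them have load at most 1.

The average load is 2, so the total excess over 2 is at least $\eta q$. No machine has load above $2B$. Hence at least $\eta q/(2B)\ge\eta M/(2B^2)$ machines have load at least 3. We call them *overloaded* in this phase.

Fix a machine $i$ and a time $t\in[T,T+S)$. Let $R_{i\varphi}$ be the remaining work of its alive jobs from phases $\varphi,\dots,H$ and from its stream. If $i$ is overloaded in phase $\varphi$, it has received at least $3u_\varphi+(t-T)$ such work since that phase began. Therefore
$$R_{i\varphi}\ge3u_\varphi-2\sum_{\psi\ge\varphi}u_\psi\ge\frac{u_\varphi}2.$$

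Each alive job contributes at most $5/2$ to $\sum_\varphi R_{i\varphi}/u_\varphi$. So the number of jobs alive on $i$ is at least a fifth of the number of phases in which $i$ is overloaded. Summing over the machines and integrating over $t$, the flow-time is at least $\eta MHS/(10B^2)$.

The gap between the two cases is $\eta H/(20B^2)$, and the size ratio is at most $2\cdot5^{H-1}$. For fixed $P$, take the largest $H$ with $2\cdot5^{H-1}\le P$. For the bound in terms of $n$, take $H=\lceil\log q\rceil$, so that $n=q^{O(1)}$. In both cases the reduction is polynomial. □

## References

[1] N. Bansal, M. Charikar, R. Krishnaswamy, and S. Li. Better algorithms and hardness for broadcast scheduling via a discrepancy approach. In *Proc. ACM-SIAM SODA*, 2014.

[2] N. Bansal and J. Kulkarni. Minimizing flow-time on unrelated machines. In *Proc. ACM STOC*, 2015.

[3] N. Bansal, L. Rohwedder, and O. Svensson. Flow time scheduling and prefix Beck-Fiala. In *Proc. ACM STOC*, 2022.

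[4] R. Bar-Yehuda, M. M. Halldórsson, J. Naor, H. Shachnai, and I. Shapira. Scheduling split intervals. *SIAM J. Comput.*, 2006.

[5] S. K. Bera, S. Das, and A. Kumar. Minimizing average flow-time under knapsack constraint. Manuscript, 2015.

[6] G. Bohus. On the discrepancy of 3 permutations. *Random Struct. Algorithms*, 1990.

[7] M. Charikar and S. Khuller. A robust maximum completion time measure for scheduling. In *Proc. ACM-SIAM SODA*, 2006.

[8] M. Charikar, A. Newman, and A. Nikolov. Tight hardness results for minimizing discrepancy. In *Proc. ACM-SIAM SODA*, 2011.

[9] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[10] N. Garg and A. Kumar. Minimizing average flow-time: Upper and lower bounds. In *Proc. IEEE FOCS*, 2007.

[11] N. Garg, A. Kumar, and V. N. Muralidhara. Minimizing total flow-time: The unrelated case. In *Proc. ISAAC*, 2008.

[12] A. Gupta, R. Krishnaswamy, A. Kumar, and D. Segev. Scheduling with outliers. In *Proc. APPROX/RANDOM*, 2009.

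[13] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.*, 2001.

[14] J. K. Lenstra, D. B. Shmoys, and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Math. Program.*, 1990.

[15] S. Leonardi and D. Raz. Approximating total flow time on parallel machines. In *Proc. ACM STOC*, 1997.

[16] A. Newman, O. Neiman, and A. Nikolov. Beck's three permutations conjecture: A counterexample and some consequences. In *Proc. IEEE FOCS*, 2012.

[17] E. Petrank. The hardness of approximation: Gap location. *Comput. Complexity*, 1994.

[18] K. F. Roth. On irregularities of distribution. *Mathematika*, 1954.
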